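# THE PROBABILITY OF EXISTENCE AND THE ERROR OF LINEAR ZERO EMPIRICAL ERROR CLASSIFIERS FOR SEVERAL CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When pattern classes overlap and the learning set is large, a linear classifier with zero empirical error exists only with exponentially small probability. We find the exact exponent for any fixed number $K$ of classes, when the ratio of the dimensionality $p$ to the number $n$ of independent labelled observations tends to $c>0$. The classes overlap, differ in a fixed number of coordinates, and are standard Gaussian in the others. The exponent is the value of a finite-dimensional variational problem. Conditionally on their existence, the errors of all zero empirical error classifiers approach the set of errors of its maximizers. For spherical Gaussian classes with affinely independent means, these errors equal $P_B+(1-P_B)(K-1)c/2+o(c)$ as $c\to0$, where $P_B$ is the Bayes error. For Gaussian points and homogeneous discriminant functions, we obtain in closed form the exponential growth rate of the expected number of separable divisions into three classes. For four classes and small $c$, the symmetric solution of the variational problem is not optimal.

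**Key words:** zero empirical error classifier, linear machine, expected error, linear separability, Cover's theorem, large deviations.

**1. Introduction.** Suppose that a vector $X\in\mathbb R^p$ comes from one of the classes $\pi_1,\dots,\pi_K$. A *linear machine* consists of $K$ pairwise different affine discriminant functions and assigns $X$ to the class whose function is largest. It has *zero empirical error* if the correct function is strictly the largest at each of the $n$ learning vectors. Let $S_n$ be the event that such a machine exists.

For two spherical Gaussian classes, Raudys (1993) and Basalykas (1996) calculated the expected probability of misclassification (PMC) of one randomly drawn weight vector, given that it makes no empirical errors. This conditioning weights each learning set by the prior measure of its successful vectors. Moreover, when $n/p$ is large, a typical learning set admits no successful vector at all. Two questions therefore lie behind their calculation. How probable is $S_n$? When $S_n$ occurs, how good is a zero empirical error classifier, however it is found?

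Much is known for two classes. Cover (1965) found $\Pr(S_n)$ for identical classes. Candès and Sur (2020) and Mignacco *et al.* (2020) located the threshold of separability in the presence of a signal. Kuchelmeister (2024) expressed $\Pr(S_n)$ through intrinsic volumes, and Chen and El Alaoui (2026) studied the volume of separating vectors with a given error.

For $K=2$, separability means that a uniformly random subspace meets a convex cone, so the conic kinematic formula applies (Amelunxen *et al.*, 2014). For $K\ge3$ the subspace has the form $E\otimes\mathbb R^{K-1}$, and that formula is lost. Gerl and Krey (1994) calculated the multiclass capacity heuristically. Loureiro *et al.* (2021) described convex training on typical learning sets. Asgari *et al.* (2025) proved exponential upper bounds for smooth losses, without matching lower bounds. Matrix versions of Gordon's (1985) comparison are given in arXiv:2612.20278 and arXiv:2612.44434. The latter also shows that the classical comparison of probabilities up to a constant factor fails for matrices. We know of no earlier determination of the exponent of $\Pr(S_n)$ for $K\ge3$, even for identical classes.

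This paper determines that exponent for every fixed $K$ and deduces the behaviour of the PMC given $S_n$. The upper bound applies Gordon's interpolation to exponential moments, an idea of Stojnic (2013). It needs the symmetry of matrix overlaps, which Panchenko (2018) proved for vector spin glasses. We derive the required version from identities of the Ghirlanda–Guerra (1998) type, using the argument behind Talagrand's (2003) positivity principle. The lower bound combines a Kac–Rice calculation, in the spirit of Maillard *et al.* (2020) and Asgari *et al.* (2025), with a saddle point lemma that makes the two bounds meet.

**2. Main assumptions.** The integers $K\ge2$ and $r\ge0$ are fixed. Put $k=K-1$ and $d=p-r$. We assume the following:

– the learning pairs $(y_i,X_i)$, $i\le n$, are independent copies of $(y,X)$, and $\Pr(y=j)=q_j$;

– $X=(\xi,G)$, where $G\in\mathbb R^d$ is standard Gaussian and independent of $(y,\xi)$;

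– the law of $(y,\xi)$ is fixed, $\xi\in\mathbb R^r$ has a density $f_j$ in class $\pi_j$, and $E e^{\varepsilon|\xi|^2}<\infty$ for some $\varepsilon>0$;

– the classes overlap: $\rho=\int\min_j q_jf_j>0$ (for $r=0$, $\rho=\min_jq_j$);

– $n\to\infty$ and $p/n\to c\in(0,\infty)$.

Spherical Gaussian classes with fixed means satisfy these assumptions. So does the multinomial logistic model with standard Gaussian covariates and fixed coefficients.

Subtract the last discriminant function from the others. A machine is then given by the scores
$$t=\theta^\top\bar\xi+W^\top G\in\mathbb R^k,\qquad t_K=0,$$
where $\bar\xi=(\xi,1)$ and $W$ is a $d\times k$ matrix. For *homogeneous* machines, which have no constant terms, take $\bar\xi=\xi$. Sections 3–5 apply to either kind. Class $\pi_j$ is chosen on the cone
$$\Gamma_j=\{t\in\mathbb R^k:\ t_j=\max_{l\le K}t_l\}.$$

The *parameter* of the machine is $\vartheta=(\theta,A)$, where $A=W^\top W$. Let $z\in\mathbb R^k$ be an independent standard Gaussian vector, and put $\eta=\theta^\top\bar\xi+A^{1/2}z$. The PMC is
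$$P(\vartheta)=1-J(\vartheta),\qquad J(\vartheta)=\Pr(\eta\in\Gamma_y)\ge\rho. \tag{1}$$

For matrices, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ denote the Frobenius, operator and nuclear norms.

**3. Variational representation of the probability of success.** For a $k\times k$ matrix $\beta\succ0$, put
$$\Delta_\beta(\eta,\Gamma)=\min_{t\in\Gamma}\,(t-\eta)^\top\beta^{-1}(t-\eta),\qquad Z(\vartheta,\beta)=E e^{-\Delta_\beta(\eta,\Gamma_y)/2},$$
$$F(\vartheta,\beta)=\frac c2\ln\det(I+A\beta^{-1})+\ln Z(\vartheta,\beta),$$
$$F(\vartheta)=\inf_{\beta\succ0}F(\vartheta,\beta),\qquad F^*=\sup_{\theta,\,A\succ0}F(\vartheta). \tag{2}$$
Since $J\le Z\le1$, we have $\ln\rho\le\ln J(\vartheta)\le F(\vartheta)\le0$.

**Theorem 1.** *Under the assumptions of Section 2,*
$$\lim_{n\to\infty}\frac1n\ln\Pr(S_n)=F^*.$$

Let $\mathcal E$ be the set of limit points of $P(\vartheta_l)$ over all sequences with $A_l\succ0$ and $F(\vartheta_l)\to F^*$. It is nonempty and compact.

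**Theorem 2.** *Under the same assumptions, for every $\varepsilon>0$ there is $b>0$ with the following property. For large $n$, conditionally on $S_n$, with probability at least $1-e^{-bn}$ every zero empirical error machine has its PMC within $\varepsilon$ of $\mathcal E$.*

Thus, for any rule that selects such a machine, all limit points of $EP_n=E(\mathrm{PMC}\mid S_n)$ lie in $[\min\mathcal E,\max\mathcal E]$. We do not claim that $\mathcal E$ is a single point. Section 6 determines it to first order in $c$ for Gaussian classes.

**4. The upper bound.** Let $\mathcal U$ be the set of $d\times k$ matrices with orthonormal columns. Let $\mathbf G,\mathbf G_1,\mathbf G_2$ be independent standard Gaussian matrices of sizes $n\times d$, $n\times k$ and $d\times k$. For $\mathcal K\subset\mathbb R^{n\times k}$, write $\Delta_\beta(t,\mathcal K)=\min_{u\in\mathcal K}|(t-u)\beta^{-1/2}|^2$. The next inequality replaces the kinematic formula.

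**Proposition 1.** *Fix $R\ge1$. Uniformly over nonempty closed convex sets $\mathcal K$ and matrices $\beta\succeq R^{-1}I$,*
$$\Pr(\exists U\in\mathcal U:\mathbf GU\in\mathcal K)\le e^{o(n)}\Big[\det(I+\beta^{-1})^{d/2}\,Ee^{-\Delta_\beta(\mathbf G_1,\mathcal K)/2}+e^{-Rn}\Big].$$

*Proof. Step 1: a Lipschitz penalty.* Fix $\varepsilon\in(0,1)$ and put $\beta_0=(\beta^{-1}+\varepsilon I)^{-1}$. Replacing $\beta$ by $\beta_0$ multiplies the first term in the brackets by at most $(1+\varepsilon)^{dk/2}$.

The function $f(\gamma)=\ln Ee^{-\Delta_\gamma(\mathbf G_1,\mathcal K)/2}$ is nondecreasing in $\gamma\succ0$. It is also concave. Indeed, $\Delta_\gamma(t,\mathcal K)$ is jointly convex in $(t,\gamma)$, and marginals of log-concave functions are log-concave (Prékopa, 1973).

Choose a constant $R_1$ with $\det(I+\beta_0^{-1})^{d/2}e^{-R_1n}\le e^{-Rn}$. If $f(\beta_0)<-R_1n$, enlarge $\mathcal K$ to a parallel set for which equality holds. We may therefore assume $f(\beta_0)\ge-R_1n$.

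Let $\frac n2B_0\succeq0$ be a supergradient of $f$ at $\beta_0$. Jensen's inequality and concavity give
$$2f(\beta_0)\le f(\beta_0/2)\le f(\beta_0)-\tfrac n4\operatorname{tr}B_0\beta_0.$$
Hence $B_0$ is uniformly bounded. Put $B=B_0+\varepsilon^2I$ and
$$L(t)=\sqrt n\min_{u\in\mathcal K}\|(t-u)B^{1/2}\|_*=\inf_{\gamma\succ0}\Big[\tfrac12\Delta_\gamma(t,\mathcal K)+\tfrac n2\operatorname{tr}B\gamma\Big].$$
Since $\Delta_\gamma$ decreases in $\gamma$, restricting the integral on the right below to $\gamma\succeq\gamma_1$ and optimizing over $\gamma_1$ gives
$$e^{-L(t)}\int_{\gamma\succ0}e^{-\frac n2\operatorname{tr}B\gamma}d\gamma\le\int_{\gamma\succ0}e^{-\frac12\Delta_\gamma(t,\mathcal K)-\frac n2\operatorname{tr}B\gamma}d\gamma .$$
The integral on the left is a constant times $\det(nB)^{-(k+1)/2}$. Taking expectations and using the supergradient, we obtain
$$Ee^{-L(\mathbf G_1)}\le C_\varepsilon\exp\big(f(\beta_0)-\tfrac n2\operatorname{tr}B_0\beta_0\big). \tag{3}$$
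Also $\sqrt n\langle\mathbf G_2B^{1/2},U\rangle\le\frac12|\mathbf G_2(I+\beta_0)^{-1/2}|^2+\frac n2\operatorname{tr}B(I+\beta_0)$, so
$$E\sup_Ue^{\sqrt n\langle\mathbf G_2B^{1/2},U\rangle}\le\det(I+\beta_0^{-1})^{d/2}e^{\frac n2\operatorname{tr}B(I+\beta_0)}. \tag{4}$$
Mollify $L$, changing it by at most 1. By duality of the nuclear and operator norms, its gradient $T$ satisfies $T^\top T\preceq nB$.

*Step 2: interpolation.* For frames $U^1,U^2,\dots\in\mathcal U$, put $Q^{ll'}=(U^l)^\top U^{l'}$. For $w=(e_a+ie_b)/\sqrt2$ with $a<b\le k$, put $\zeta^{ll'}=w^*Q^{ll'}w$. These numbers form the Gram matrix of the complex unit vectors $U^lw$, and $2\operatorname{Im}\zeta=Q_{ab}-Q_{ba}$.

Enumerate as $\psi_1,\psi_2,\dots$ the kernels $\operatorname{Re}(\zeta^\alpha\bar\zeta^{\alpha'})$, over all such $w$ and all integers $\alpha,\alpha'\ge0$. They are positive semidefinite and equal 1 on the diagonal. Let $Y_j$, $j\le n$, be independent centred Gaussian fields with these covariances. Let $x_j$ be independent and uniform on $[h_j,2h_j]$, where $h_j=2^{-j}n^{1/4}$. (For $k=1$ no fields are needed.)

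Fix $m\in(0,1)$. For $\tau\in[0,1]$, define
$$H_\tau(U)=-L\big(\sqrt\tau\,\mathbf GU+\sqrt{1-\tau}\,\mathbf G_1\big)+\sqrt{n(1-\tau)}\,\langle\mathbf G_2B^{1/2},U\rangle,$$
$$\mathcal Z=\int_{\mathcal U}\exp\Big(H_\tau(U)/m+\sum_jx_jY_j(U)\Big)dU,\qquad\Lambda(\tau,x)=\ln E\mathcal Z^m .$$
Here $dU$ is the invariant probability measure, and $x$ is held fixed in the expectation. Let $\hat E$ denote expectation when the Gaussian variables are weighted by $\mathcal Z^m/E\mathcal Z^m$ and, given them, the $U^l$ are drawn independently with density proportional to the integrand.

Let $T^l$ be the gradient of $L$ at the argument corresponding to $U^l$. We integrate by parts in the Gaussian variables. The terms containing the Hessian of $L$ vanish because $Q^{11}=I$, and we get
$$\partial_\tau\Lambda=-\frac n2\operatorname{tr}B-\frac{1-m}{2m}\,\hat E\big\langle I-Q^{12},\,nB-(T^1)^\top T^2\big\rangle .$$
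Both matrices in the scalar product have positive semidefinite symmetric parts. Therefore
$$\partial_\tau\Lambda\le-\frac n2\operatorname{tr}B+\frac{Cn}m\,\hat E|Q^{12}-Q^{21}|. \tag{5}$$

*Step 3: symmetry of overlaps.* We show that the average of $\hat E|Q^{12}-Q^{21}|$ over $(\tau,x)$ tends to zero along any sequence of sets $\mathcal K$ and matrices $\beta$. Let $v_j$ be the variance of $Y_j(U^1)$ under $\hat E$. Then
$$\partial_{x_j}\Lambda=mx_j\big(1-(1-m)\hat E\psi_j^{12}\big)\in[0,2mx_j],\qquad\partial^2_{x_j}\Lambda\ge m^2v_j. \tag{6}$$
So the average of $v_j$ over $x_j$ is at most $4/m$.

Suppose the claim fails. By Markov's inequality, along a subsequence we can choose $(\tau,x)$ so that $\sum2^{-j}v_j$ stays bounded and $\hat E|Q^{12}-Q^{21}|$ stays away from zero. For a function $\chi$ of $U^1,\dots,U^N$ with $|\chi|\le1$, integrate by parts in $\hat E\chi Y_j(U^1)$ and compare with $\hat E\chi\,\hat EY_j(U^1)$. This gives
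$$(N-m)\hat E\chi\psi_j^{1,N+1}=(1-m)\hat E\chi\,\hat E\psi_j^{12}+\sum_{l=2}^N\hat E\chi\psi_j^{1l}+O(\sqrt{v_j}/h_j).$$

Pass to a limit in distribution of the overlap array, and fix $w$. The limit array is exchangeable and satisfies this identity with no remainder. By polynomial approximation and uniqueness of measures, the identity holds for all bounded Borel functions $\chi$ of the first $N$ frames' overlaps and all bounded Borel $\psi(\zeta)$ with $\psi(\bar\zeta)=\psi(\zeta)$.

Fix $\delta>0$. Let $\Omega_N$ be the event that $|\operatorname{Im}\zeta^{ll'}|>\delta$ for all $l<l'\le N$, and let $\omega=\Pr(\Omega_2)$. Taking indicators for $\chi$ and $\psi$, we find
$$\Pr\big(\Omega_N,\ |\operatorname{Im}\zeta^{1,N+1}|\le\delta\big)=\frac{(1-m)(1-\omega)}{N-m}\Pr(\Omega_N)\le\frac{1-\omega}N\Pr(\Omega_N).$$
By exchangeability and the union bound, $\Pr(\Omega_{N+1})\ge\omega\Pr(\Omega_N)$.

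If $\omega>0$, a diagonal argument on Gram matrices yields an infinite sequence of unit vectors $u_l$ in a complex Hilbert space with $|\operatorname{Im}\langle u_l,u_{l'}\rangle|\ge\delta$ for $l\ne l'$. Along a subsequence with weak limit $u$, the iterated limit of these scalar products is the real number $|u|^2$, which is impossible. Hence $\omega=0$ for every $w$ and $\delta$. The limiting $Q^{12}$ is then symmetric, contrary to our choice of $(\tau,x)$.

*Step 4: conclusion.* By (6), $\Lambda(\tau,x)-\Lambda(\tau,0)=O(\sqrt n)$. Integrating (5) and using (3) and (4), we obtain
$$\Lambda(1,0)\le f(\beta_0)+\tfrac d2\ln\det(I+\beta_0^{-1})+\tfrac12nk\varepsilon+o(n).$$
Choose $C$ so that $\|\mathbf G\|\le C\sqrt n$ with probability at least $1-e^{-Rn}$. If this bound holds and $\mathbf GU_0\in\mathcal K$, then $L(\mathbf GU)\le1+C'mn$ on the ball $|U-U_0|\le m$. By invariance and a covering bound, the ball has measure at least $(1+2\sqrt k/m)^{-dk}$. On this event, at $(\tau,x)=(1,0)$,
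$$\mathcal Z^m\ge\exp\big(-1-C''nm\ln(2/m)\big).$$
Apply Markov's inequality and let $n\to\infty$, $m\to0$ and $\varepsilon\to0$, in this order. ∎

**Proposition 2.** *Let $\mathcal F$ be an open set of parameters with $A\succ0$. The probability that some machine with parameter in $\mathcal F$ has zero empirical error is at most $\exp(n\sup_{\mathcal F}F+o(n))$.*

*Proof.* Put $\Pi_j(\vartheta)=\{(\xi,z):\theta^\top\bar\xi+A^{1/2}z\in\Gamma_j\}$. Its intersection with the cube $[-n,n]^{r+k}$ is empty or is a polytope with a bounded number of vertices. Group the parameters by rounding these vertices to a polynomially fine grid, and choose one member of $\mathcal F$ from each group. This gives $n^{O(1)}$ representatives. For each $\vartheta\in\mathcal F$ there is a representative $\tilde\vartheta$ such that, inside the cube, every $\Pi_j(\vartheta)$ lies in the closed $1/n$-neighbourhood $\Pi_j^+$ of $\Pi_j(\tilde\vartheta)$.

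Except with superexponentially small probability, all $|X_i|\le n$. Write $W=UA^{1/2}$ with $U\in\mathcal U$. Zero empirical error then implies, for some representative,
$$\mathbf GU\in\mathcal K=\prod_{i\le n}\{z:(\xi_i,z)\in\Pi_{y_i}^+\},$$
where $\mathbf G$ has rows $G_i$.

Choose $\beta$ with $F(\tilde\vartheta,\beta)\le F(\tilde\vartheta)+1/n$. Since $Z\ge\rho$ and $F(\tilde\vartheta)\le0$, the matrix $\tilde\beta=\tilde A^{-1/2}\beta\tilde A^{-1/2}$ satisfies $\tilde\beta\succeq R^{-1}I$ for a constant $R\ge1-\ln\rho$. Apply Proposition 1 with $\tilde\beta$, conditionally on all $(y_i,\xi_i)$, and average. The resulting bound is
$$e^{o(n)}\big[\det(I+\tilde A\beta^{-1})^{d/2}Z_+^n+e^{-Rn}\big],$$
where $Z_+$ is $Z(\tilde\vartheta,\beta)$ computed with $\Pi_j^+$ in place of $\Pi_j(\tilde\vartheta)$.

The superlevel sets of the integrand of $Z_+$ are the $1/n$-neighbourhoods of those for $Z$, which are convex. Within a fixed ball, the $\delta$-shell around a convex set has volume $O(\delta)$, uniformly in the set. Since $(\xi,z)$ has a density in each class, $Z_+\le Z+o(1)$ uniformly. Use $Z\ge\rho$ and sum over the representatives. ∎

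A zero empirical error machine can be perturbed to one with $A\succ0$, keeping zero empirical error and changing its PMC arbitrarily little. So Proposition 2 gives the upper bound in Theorem 1. Theorem 2 follows from Theorem 1 and Proposition 2 with $\mathcal F=\{\operatorname{dist}(P(\vartheta),\mathcal E)>\varepsilon/2\}$, because $\sup_{\mathcal F}F<F^*$ by the definition of $\mathcal E$.

**5. The lower bound.** We need two lemmas. The first is a constrained form of the saddle point principle (cf. Rabinowitz, 1986). It requires no convexity of the function.

**Lemma 1.** *Let $\Psi$ be continuously differentiable on a product $\mathcal X\times\mathcal Y$ of compact convex sets in Euclidean spaces, and let $x_0\in\mathcal X$. There is a point $(x,v)$ with $\Psi(x,v)\ge\min_{\mathcal Y}\Psi(x_0,\cdot)$ such that*
$$\langle\nabla_x\Psi,\tilde x-x\rangle\le0\le\langle\nabla_v\Psi,\tilde v-v\rangle\qquad\text{for all }\tilde x\in\mathcal X,\ \tilde v\in\mathcal Y.$$

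*Proof.* Let $\hat x$ and $\hat v$ be the projections of $x+\nabla_x\Psi$ on $\mathcal X$ and of $v-\nabla_v\Psi$ on $\mathcal Y$. We need a point with $\hat x=x$ and $\hat v=v$. Fix $\bar v\in\mathcal Y$. By Schauder's theorem, the system
$$x_t=e^{-t}x_0+\int_0^te^{s-t}\hat x_s\,ds,\qquad v_t=e^{t-T}\bar v+\int_t^Te^{t-s}\hat v_s\,ds$$
has a solution on $[0,T]$ with values in $\mathcal X\times\mathcal Y$. It satisfies $\dot x=\hat x-x$ and $\dot v=v-\hat v$. The projection inequalities give
$$\frac d{dt}\Psi(x_t,v_t)\ge|\hat x_t-x_t|^2+|\hat v_t-v_t|^2.$$
Thus $\Psi\ge\min\Psi(x_0,\cdot)$ along the path. Since $\Psi$ is bounded, the right side is $O(1/T)$ at some time. Let $T\to\infty$ and use compactness. ∎

The second lemma is a block form of the Marchenko–Pastur calculation (cf. Asgari *et al.*, 2025).

**Lemma 2.** *Let $D_1,\dots,D_n$ be independent, identically distributed, uniformly bounded positive semidefinite $k\times k$ matrices. Suppose that they are independent of the standard Gaussian vectors $G_i\in\mathbb R^d$ and that their law converges to that of $D$. If $\kappa>0$ and $\beta\succ0$ satisfy $\kappa I+ED(I+\beta D)^{-1}=c\beta^{-1}$, then*
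$$\frac1nE\ln\det\Big(\kappa I+\frac1n\sum_iG_iG_i^\top\otimes D_i\Big)\to\mathcal L_\kappa(\beta),$$
*where $\mathcal L_\kappa(\beta)=E\ln\det(I+\beta D)-c\ln\det(\beta/c)+\kappa\operatorname{tr}\beta-ck$.*

*Proof.* The equation says that $\beta$ is a critical point of $\mathcal L_\kappa$. Consider a curve $\beta_t=\beta^{1/2}e^{tV}\beta^{1/2}$ with $V\ne0$ symmetric. Along it, $\det(I+\beta_tD)$ is a nonnegative combination of exponentials, $\ln\det\beta_t$ is linear, and $\operatorname{tr}\beta_t$ is strictly convex. So a critical point is the unique minimizer, which we denote by $\beta(\kappa)$.

Let $\mathcal R$ be the inverse of the random matrix, and let $\mathcal R_i$ be the inverse with term $i$ omitted. Let $\beta_n$ be $1/n$ times the partial trace of $\mathcal R$ over $\mathbb R^d$, and put $b_i=n^{-1}(G_i\otimes I)^\top\mathcal R_i(G_i\otimes I)$. Woodbury's identity gives
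$$\kappa\beta_n+\frac1n\sum_iD_i(I+b_iD_i)^{-1}b_i=\frac dnI.$$
We have $\|\mathcal R_i\|\le1/\kappa$ and $\|\mathcal R-\mathcal R_i\|_*\le k/\kappa$, so $E|b_i-\beta_n|^2=O(1/n)$. By the uniform law of large numbers, the bounded matrices $\beta_n$ converge in probability to $\beta(\kappa)$.

The $\kappa$-derivative of the left side in the lemma is $E\operatorname{tr}\beta_n$. That of $\min\mathcal L_\kappa$ is $\operatorname{tr}\beta(\kappa)$. For large $\kappa$, the two functions are $(dk/n)\ln\kappa+O(1/\kappa)$ and $ck\ln\kappa+O(1/\kappa)$. Integration in $\kappa$ completes the proof. ∎

*Step 1: a smooth loss.* For $a,\lambda>0$, put
$$\ell_j(t)=a\ln\sum_{l\le K}e^{t_l-t_j},\qquad H(\theta,W)=\sum_i\ell_{y_i}(\theta^\top\bar\xi_i+W^\top G_i)+\frac{n\lambda}2(|\theta|^2+|W|^2).$$
The losses are nonnegative and convex, with bounded gradients and Hessians. Each error or tie costs at least $a\ln2$. Also $\Pr(S_{n+1})\ge\rho\Pr(S_n)$ in a fixed dimension, by (1). Summing over the possible sets of errors, we get
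$$Ee^{-\min H}\le\sum_j\binom nj2^{-aj}\Pr(S_{n-j})\le(1+2^{-a}/\rho)^n\Pr(S_n). \tag{7}$$

*Step 2: a critical point.* Let
$$M_\beta(\eta)=\min_t\big[\ell_y(t)+\tfrac12(t-\eta)^\top\beta^{-1}(t-\eta)\big].$$
At the minimizer $t$, put $s=-\nabla\ell_y(t)$ and $D=\nabla^2\ell_y(t)$. Then
$$t=\eta+\beta s,\quad\nabla_\eta M=-s,\quad\nabla^2_\eta M=D(I+\beta D)^{-1},\quad\nabla_\beta M=-\tfrac12ss^\top.$$
Let $\tilde Z=Ee^{-M_\beta(\eta)}$, and let $\nu$ be the law of $(y,\xi,z)$ weighted by $e^{-M_\beta(\eta)}/\tilde Z$. For $\sigma>0$, define
$$\Psi(\vartheta,\beta)=\frac c2\ln\det(I+A\beta^{-1})+\ln\tilde Z-\frac\lambda2(|\theta|^2+\operatorname{tr}A)+\frac{\sigma^2}2\operatorname{tr}\beta .$$
Write $B=E_\nu ss^\top$, $\bar D=E_\nu D(I+\beta D)^{-1}$ and $\kappa=\lambda+\sigma^2$. The gradients of $\Psi$ are continuous up to singular $A$:
$$\begin{aligned}\nabla_\theta\Psi&=E_\nu\bar\xi s^\top-\lambda\theta,\\ 2\nabla_A\Psi&=c(A+\beta)^{-1}+B-\bar D-\lambda I,\\ 2\nabla_\beta\Psi&=c(A+\beta)^{-1}+B-c\beta^{-1}+\sigma^2I.\end{aligned} \tag{8}$$

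Fix a parameter $\vartheta_0$. Apply Lemma 1 with $x_0=\vartheta_0$ to
$$\mathcal X=\{A\succeq0,\ |\theta|^2+\operatorname{tr}A\le R\},\qquad\mathcal Y=\{\varepsilon I\preceq\beta\preceq\varepsilon^{-1}I\}.$$
Choose $\varepsilon<1$ so that $c\varepsilon<\sigma^2$ and $c/\varepsilon>\kappa+\sup\|D\|$. Then choose $R$ so large that $\vartheta_0\in\mathcal X$ and $\Psi<\min\Psi(\vartheta_0,\cdot)$ whenever $|\theta|^2+\operatorname{tr}A=R$. At the point given by the lemma, $\nabla_\theta\Psi=0$ and $\nabla_A\Psi\preceq0$.

The matrix $\beta$ at this point is interior to $\mathcal Y$:

– If $\beta v=\varepsilon v$ for a unit vector $v$, then $v^\top\nabla_\beta\Psi\,v\ge0$. But $2(\nabla_\beta\Psi-\nabla_A\Psi)=\bar D+\kappa I-c\beta^{-1}$ is negative on $v$, a contradiction.

– If $\beta v=v/\varepsilon$, then $v^\top\nabla_\beta\Psi\,v\le0$. But (8) gives $2v^\top\nabla_\beta\Psi\,v\ge\sigma^2-c\varepsilon>0$.

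So $\nabla_\beta\Psi=0$. This forces $\beta^{-1}\succ(A+\beta)^{-1}$, hence $A\succ0$ and $\nabla_A\Psi=0$. We have found a point with $\Psi\ge\inf_\beta\Psi(\vartheta_0,\beta)$ at which
$$E_\nu\bar\xi s^\top=\lambda\theta,\qquad B+\sigma^2I=c(\beta+\beta A^{-1}\beta)^{-1},\qquad\bar D+\kappa I=c\beta^{-1}. \tag{9}$$
Put $u=t-\theta^\top\bar\xi=A^{1/2}z+\beta s$. Gaussian integration by parts and the vanishing of (8) give
$$E_\nu su^\top=(B-\bar D)A+B\beta=\lambda A-\sigma^2\beta. \tag{10}$$

*Step 3: the value at this point is a lower bound.* We prove that
$$\liminf\frac1n\ln Ee^{-\min H}\ge\Psi(\vartheta,\beta)-ck\ln(\kappa/\lambda). \tag{11}$$
Let $N=dk+O(1)$ be the number of weights. The map $\nabla H$ is a diffeomorphism of $\mathbb R^N$. Hence $\det\nabla^2H$, multiplied by a Gaussian density evaluated at $\nabla H$, integrates to one. Therefore
$$e^{-\min H}\ge\int e^{-H}\det(\nabla^2H)\,(2\pi n\sigma^2)^{-N/2}e^{-|\nabla H|^2/(2n\sigma^2)}\,d\theta\,dW. \tag{12}$$

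Restrict the integral to weights for which $(\theta,W^\top W)$ is within $1/n$ of the critical parameter. By the Wishart change of variables, the logarithm of their volume is
$$\tfrac d2\big[\ln\det A+k\ln(2\pi e/d)\big]+O(\ln n). \tag{13}$$
Fix such weights, and define $\nu$ using their parameter and the critical $\beta$. Relations (9) and (10) then hold up to $o(1)$. All estimates below are uniform on the restricted set.

Put $u_i=W^\top G_i$. Let $s_i,D_i$ be the negative gradient and the Hessian of the $i$th loss, and let $T$ have rows $s_i$. The components of the $G_i$ orthogonal to the columns of $W$ form a standard Gaussian $n\times(d-k)$ matrix $\mathbf G_\perp$, independent of all $(y_i,\xi_i,u_i)$. The three orthogonal blocks of $\nabla H$ are
$$n\lambda\theta-\sum_i\bar\xi_is_i^\top,\qquad A^{-1/2}\Big(n\lambda A-\sum_iu_is_i^\top\Big),\qquad-\mathbf G_\perp^\top T. \tag{14}$$

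Integrating the normalized Gaussian density of the third block over $\mathbf G_\perp$ produces the factor
$$\det\big(2\pi(n\sigma^2I+T^\top T)\big)^{-(d-k)/2}. \tag{15}$$
It also changes the law of $\mathbf G_\perp$ to that of $(I+TT^\top/(n\sigma^2))^{-1/2}\tilde{\mathbf G}$, with $\tilde{\mathbf G}$ an independent standard Gaussian matrix.

Next change the law of each $(y_i,\xi_i,u_i)$ to the law of $(y,\xi,u)$ under $\nu$. The map $t\mapsto\eta$ has Jacobian $\det(I+\beta D)$. So the factor $e^{-\ell}$, multiplied by the likelihood ratio, becomes
$$\frac{\tilde Z}{\det(I+\beta D)}\exp\Big(\tfrac12s^\top(\beta+\beta A^{-1}\beta)s-s^\top\beta A^{-1}u\Big). \tag{16}$$

For the Hessian, with $\bar X_i=(\bar\xi_i,G_i)$, we have
$$\det\nabla^2H\ge(n\lambda/\kappa)^N\det\Big(\kappa I+\frac1n\sum_i\bar X_i\bar X_i^\top\otimes D_i\Big).$$
Restrict the last quadratic form to the coordinates of $\mathbf G_\perp$, and further to $\{v:T^\top\tilde{\mathbf G}v=0\}\otimes\mathbb R^k$. This subspace has bounded codimension, and on it $\mathbf G_\perp$ acts as $\tilde{\mathbf G}$. By interlacing, the expected logarithm of the last determinant is at least the corresponding quantity for $\tilde{\mathbf G}$, minus $O(1)$. Lemma 2 applies to that quantity by (9).

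Now apply Jensen's inequality under the new law. After division by $n$, the logarithmic contributions to the expectation of (12) are at least the following, up to $o(1)$.

(a) The volume (13), the factor (15) and $n^N$ give, by (9),
$$\tfrac c2\big[\ln\det\beta+\ln\det(A+\beta)+k\big]-ck\ln c.$$

(b) The rest of the determinant gives $\mathcal L_\kappa(\beta)-ck\ln(\kappa/\lambda)$, with $D$ distributed under $\nu$.

(c) The factors (16) give, by (9) and (10),
$$\ln\tilde Z-E_\nu\ln\det(I+\beta D)+\tfrac{ck}2-\big(\lambda+\tfrac{\sigma^2}2\big)\operatorname{tr}\beta+\tfrac{\sigma^2}2\operatorname{tr}\beta A^{-1}\beta.$$

(d) The first two blocks in (14) have means $o(n)$ and $n\sigma^2A^{-1/2}\beta+o(n)$, and variances $O(n)$. They give $-\frac{\sigma^2}2\operatorname{tr}\beta A^{-1}\beta$.

(e) The quadratic penalty gives $-\frac\lambda2(|\theta|^2+\operatorname{tr}A)$.

The sum of these five terms is the right side of (11).

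*Step 4: removing the smoothing.* Take any $\vartheta=(\theta,A)$ with $A\succ0$, and put $\vartheta_0=(\tau\theta,\tau^2A)$. Let $b_j\in\mathbb R^k$ be the score vector in which class $j$ exceeds every other class by 1. On $\Gamma_j+\sqrt\tau\,b_j$ we have $\ell_j\le aKe^{-\sqrt\tau}$. Thus
$$M_{\tau^2\beta}(\tau\eta)\le aKe^{-\sqrt\tau}+\tfrac12\Delta_\beta(\eta-\tau^{-1/2}b_y,\Gamma_y).$$
As $\tau\to\infty$, the shift changes the law of $(y,\eta)$ by $o(1)$ in total variation. Since $Z\ge\rho$ for every $\beta$,
$$\inf_\beta\Psi(\vartheta_0,\beta)\ge F(\vartheta)-o_\tau(1)-\tfrac{\lambda\tau^2}2(|\theta|^2+\operatorname{tr}A).$$
Combine this with (7) and (11). Let $\sigma\to0$, $\lambda\to0$, $\tau\to\infty$ and $a\to\infty$, in this order. We obtain $\liminf n^{-1}\ln\Pr(S_n)\ge F(\vartheta)$. This proves Theorem 1, and with it Theorem 2. ∎

**6. Expansion of the error for large learning sets.** Consider spherical Gaussian classes with fixed, affinely independent means, and machines with constant terms. After a translation and a rotation, we may take $r=k$. Let $P_B$ be the Bayes error.

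**Theorem 3.** *For these classes, as $c\to0$, uniformly over $P\in\mathcal E$,*
$$P=P_B+(1-P_B)\frac{K-1}2\,c+o(c). \tag{17}$$

*Proof.* Given $P\in\mathcal E$, choose $\vartheta$ with $F(\vartheta)\ge F^*-c^2$ and $|P(\vartheta)-P|\le c^2$. Let $\theta_*$ describe the Bayes machine, and put $J_*=1-P_B$. Rescaling a machine changes neither $F$ nor $J$, so we may assume $|\theta|^2+\operatorname{tr}A=|\theta_*|^2$.

First we show that $\vartheta\to(\theta_*,0)$. The estimate for convex shells in Proposition 2 gives $F(\vartheta)\le F(\vartheta,c^2A)\le\ln J(\vartheta)+o(1)$. Since $F^*\ge\ln J_*$, it follows that $J(\vartheta)\to J_*$. So the decision agrees with the Bayes decision with probability tending to one.

At any limit point, therefore, $\theta^\top\bar\xi+A^{1/2}z\in\Gamma_j$ whenever $\theta_*^\top\bar\xi\in\Gamma_j$. The cones contain no lines, so $A=0$. The affine map $\theta_*^\top\bar\xi\mapsto\theta^\top\bar\xi$ sends each cone into itself. Hence it fixes the origin and sends each of the $k+1$ extreme rays of the partition into itself. It is therefore scalar, and the normalization makes it the identity.

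Near $(\theta_*,0)$, the function $J$ is a sum of nondegenerate Gaussian orthant probabilities and is smooth. Shifting the Bayes constant terms by $b$, with $b_K=0$, raises the error by $\sum_{j<l}w_{jl}(b_j-b_l)^2+o(|b|^2)$. All $w_{jl}$ are positive, because every two Bayes regions share a facet across which $q_jf_j-q_lf_l$ has nonzero derivative. Averaging over $b=A^{1/2}z$, we obtain a fixed matrix $V\succ0$ with
$$\ln J_*-\ln J(\theta,A)=h(\theta)+\big(\tfrac12+o(1)\big)\operatorname{tr}VA, \tag{18}$$
where $h(\theta)=\ln J_*-\ln J(\theta,0)\ge0$.

Next,
$$Z-J=\int_0^\infty ue^{-u^2/2}\Pr\big(0<\Delta_\beta(\eta,\Gamma_y)\le u^2\big)\,du.$$
Along a facet with unit normal $v$, the region in this probability is a slab of thickness $u(v^\top\beta v)^{1/2}$. The lower-dimensional faces and the variation of the density contribute $O(u^2\|\beta\|)$. Consequently, as $\beta\to0$ and $\vartheta\to(\theta_*,0)$,
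$$\ln(Z/J)=(1+o(1))\,\mathcal N(\beta),\qquad\mathcal N(\beta)=\sum_v\omega_v(v^\top\beta v)^{1/2},$$
with fixed $\omega_v>0$. The normals span $\mathbb R^k$, so $\mathcal N(\beta)\asymp\|\beta\|^{1/2}$. By monotonicity in $\beta$, $\ln(Z/J)$ stays away from zero when $\|\beta\|$ does.

Write $A=c\tilde A$ and $\beta=c^2\tilde\beta$. The choice $\tilde\beta=I$ gives
$$F(\vartheta)-\ln J(\vartheta)\le\tfrac c2\ln\det(I+\tilde A/c)+O(c). \tag{19}$$
If $\tilde A$ stays in a compact set of positive definite matrices, then more precisely
$$F(\vartheta)-\ln J(\vartheta)=\tfrac c2\ln\det(\tilde A/c)+c\gamma+o(c), \tag{20}$$
where $\gamma=\min_{\tilde\beta}[\mathcal N(\tilde\beta)-\frac12\ln\det\tilde\beta]$. For the upper estimate in (20), insert the minimizer. For the lower one, note that nearly optimal $\beta$ tend to zero by (19), and use $\det(I+A\beta^{-1})\ge\det(A\beta^{-1})$.

Compare $\vartheta$ with the trial parameter $(\theta_*,cV^{-1})$. Relations (18)–(20) show that $(1+o(1))\operatorname{tr}V\tilde A-\ln\det(\tilde A+cI)$ is bounded above. So $\tilde A$ stays in a compact set of positive definite matrices, and (20) applies to both parameters. It gives
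$$\frac{h(\theta)}c+\frac12\big[\operatorname{tr}V\tilde A-k-\ln\det V\tilde A\big]\le o(1).$$
Hence $h(\theta)=o(c)$ and $V\tilde A\to I$. By (18), $\ln J_*-\ln J(\vartheta)=kc/2+o(c)$, which is (17). ∎

For two equiprobable classes, (17) agrees to first order with the main term of Basalykas (1996). Here it holds for every zero empirical error machine, conditionally only on $S_n$.

**7. Explicit and numerical results.** Let $r=0$ and $q_j=1/K$, and consider homogeneous machines. Then $K^n\Pr(S_n)$ is the expected number of labellings of $n$ standard Gaussian points that such machines realize.

**Theorem 4.** *In this setting, for $K=3$ and every $c>0$,*
$$\lim\frac1n\ln\big(3^n\Pr(S_n)\big)=\min_{0<x\le1}\Big[\ln\frac{(1+x)(2+x)}2-2c\ln x\Big]. \tag{21}$$
*For $K=4$ and all sufficiently small $c$, the supremum in (2) is strictly greater than $F$ at a machine whose weight vectors form a regular simplex.*

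*Proof.* Work in the coordinate $z$, with cells $C_j=A^{-1/2}\Gamma_j$, and rename $A^{-1/2}\beta A^{-1/2}$ as $\beta$. Put $e(C)=Ee^{-\Delta_\beta(z,C)/2}$. For closed convex $C$, this is an average of Euler characteristics of intersections of $C$ with ellipsoids. It therefore obeys inclusion–exclusion for convex sets with convex union.

For $K=3$, the cells are sectors meeting along three rays. Each ray lies in a line $l_j$, and central symmetry gives $2e(\text{ray})=e(l_j)+e(\{0\})$. Thus
$$3Z=\sum_je(C_j)=1+\frac12\sum_{j=1}^3e(l_j)+\frac12e(\{0\}).$$
Put $x^2=e(\{0\})=\det(I+\beta^{-1})^{-1/2}$. If $v_j$ is the unit normal to $l_j$, then $\ln e(l_j)=\psi(v_j^\top\beta v_j)$, where $\psi(b)=\frac12\ln\frac b{1+b}$.

For scalar $\beta$, every $e(l_j)$ equals $x$, whatever the sectors are. This proves the upper bound in (21). For three equal sectors, $\sum_jv_jv_j^\top=\frac32I$. Concavity of $\psi$ then gives, for every $\beta$,
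$$\sum_j\ln e(l_j)\ge\tfrac32\operatorname{tr}\psi(\beta)=3\ln x.$$
So $\sum_je(l_j)\ge3x$, which proves the lower bound.

Now let $K=4$. For a polyhedral cone in $\mathbb R^3$, the squared distance from $z$ is a mixture of $\chi^2_j$ variables. The weight of $j=0$ is the Gaussian measure of the cone. The weight of $j=1$ is the sum of the facet angles divided by $4\pi$ (McCoy and Tropp, 2014). The regular partition has six walls, each of angle $\arccos(-1/3)$. Put $\alpha=\pi^{-1}\arccos(-1/3)<0.61$. For $\beta=x^2(1-x^2)^{-1}I$, we get $4Z=1+3\alpha x+O(x^2)$. Taking $x=c/\alpha$ gives
$$\ln4+F(\text{regular})\le3c\ln(e\alpha/c)+O(c^2).$$

On the other hand, the weight vectors $Mu\pm v$ and $-Mu\pm w$, with $M$ large, realize any separable dichotomy followed by a separable dichotomy of each part. By Cover (1965), $n$ points in general position have $2\sum_{j<p}\binom{n-1}j$ homogeneously separable dichotomies. For Gaussian points, all dichotomies are equally likely to be separable, by sign symmetry. Count only first divisions into nearly equal halves. With $\mathcal H(c)=-c\ln c-(1-c)\ln(1-c)$ and $c<1/4$, Theorem 1 gives
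$$\ln4+F^*\ge\mathcal H(c)+\mathcal H(2c)=3c\ln(4^{-1/3}e/c)+O(c^2).$$
Since $4^{-1/3}>0.62>\alpha$, the claim follows. ∎

The minimum in (21) equals $\ln3$ exactly when $c\ge5/12$. For smaller $c$, it is attained at
$$x=\frac{\sqrt{9-4c+4c^2}-3+6c}{4(1-c)}.$$
Table 1 compares the resulting exponent with Cover's.

**Table 1.** Values of $-\lim n^{-1}\ln\Pr(S_n)$ for identical equiprobable classes and homogeneous machines

| $n/p$ | 3 | 4 | 10 | 20 |
|---|---|---|---|---|
| $K=2$ (Cover) | 0.057 | 0.131 | 0.368 | 0.495 |
| $K=3$, formula (21) | 0.030 | 0.125 | 0.507 | 0.731 |

Two conclusions follow.

1. For Gaussian classes with affinely independent means and small $p/n$, the existence of a zero empirical error machine already determines its error to first order. The method used to find the machine does not affect (17).
2. Cover's count has an explicit three-class analogue at the exponential scale. For four classes, the optimization over matrices in (2) cannot be replaced by a symmetry assumption, even when the classes are identical.

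**REFERENCES**

Amelunxen, D., M. Lotz, M.B. McCoy, and J.A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, **3**, 224–294.

arXiv:2612.20278. *A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures.* Preprint.

arXiv:2612.44434. *A convex Gaussian min-max theorem for matrix variables.* Preprint.

Asgari, K., A. Montanari, and B. Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Basalykas, A. (1996). The expected probability of misclassification of linear zero empirical error classifier. *Informatica*, **7**(2), 137–154.

Candès, E.J., and P. Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, **48**, 27–42.

Chen, A.Y., and A. El Alaoui (2026). How abundant are good interpolators? arXiv:2606.06469.

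Cover, T.M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, **14**, 326–334.

Gerl, F., and U. Krey (1994). Storage capacity and optimal learning of Potts-model perceptrons by a cavity method. *Journal of Physics A*, **27**, 7353.

Ghirlanda, S., and F. Guerra (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, **31**, 9149–9155.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, **50**, 265–289.

Kuchelmeister, F. (2024). On the probability of linear separability through intrinsic volumes. arXiv:2404.12889.

Loureiro, B., G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová (2021). Learning Gaussian mixtures with generalized linear models: precise asymptotics in high dimensions. *Advances in Neural Information Processing Systems*, **34**.

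Maillard, A., G. Ben Arous, and G. Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. *Proceedings of Machine Learning Research*, **107**.

McCoy, M.B., and J.A. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete and Computational Geometry*, **51**, 926–963.

Mignacco, F., F. Krzakala, Y.M. Lu, and L. Zdeborová (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.

Panchenko, D. (2018). Free energy in the mixed $p$-spin models with vector spins. *Annals of Probability*, **46**, 865–896.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Rabinowitz, P.H. (1986). *Minimax Methods in Critical Point Theory with Applications to Differential Equations.* American Mathematical Society, Providence.

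Raudys, Š. (1993). On shape of pattern error function, initializations and intrinsic dimensionality in ANN classifier design. *Informatica*, **4**(3–4), 360–383.

Stojnic, M. (2013). Negative spherical perceptron. arXiv:1306.3980.

Talagrand, M. (2003). *Spin Glasses: A Challenge for Mathematicians.* Springer, Berlin.
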